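# The Hopfield model with Gaussian patterns in a field: a sharp threshold for a first-order transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** At zero field, the Hopfield model with Gaussian patterns is solved by a Hopf principle with a unique optimal radius of the hidden layer, and its Amit–Gutfreund–Sompolinsky equations have at most one spin-glass solution. We determine how far this extends to a uniform field $h$, measured in units of the temperature. Starting from the variational formula of Ali *et al.*, and with no assumption of replica symmetry, we prove the following. (i) These three properties hold at all loads and temperatures if and only if $\tanh^2h\le1/3$, which is also the exact range of convexity of the Ising initial condition. (ii) Above this threshold, at every sufficiently small load $\alpha$, there is a first-order transition at which the radius and the energy jump. (iii) The transition occurs for every $\alpha\le1/50$ if $h$ is large. Whatever the field, it is absent for $\alpha\ge3$, and absent at low temperature for $\alpha>8/(\pi e^3)$. (iv) For an integrable random field, convexity at all amplitudes is equivalent to an explicit one-variable condition.

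---

***Introduction.*** Consider the Hopfield model [2] with $M$ independent standard Gaussian patterns, at load $M/N\to\alpha>0$ and temperature $T=1/\beta$, in a field $h\ge0$:

$$
p_N=\frac1N\log\frac1{2^N}\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\frac{\beta}{2N}\sum_{\mu=1}^M(\xi^\mu\cdot\sigma)^2+h\sum_{i=1}^N\sigma_i\Big).\tag{1}
$$

For $h=0$, Camilli, Contucci and Mingione [1] expressed $P=\lim\mathbb E p_N$ as a principle of Hopf type, optimized over the radius of the Gaussian hidden layer. They showed that the optimal radius is unique, and that so is the spin-glass solution of the Amit–Gutfreund–Sompolinsky (AGS) equations [3]. Their principle rests on the convexity of the Ising initial condition, and they asked what happens in a field.

The limit in a field has since been shown to exist [4,5]. Ali *et al.* [4] computed it by fixing the magnetization, as in [6]. They prove that the order parameter is unique at fixed radius, but make no such claim for the radius. The initial condition is known to be convex at $h=0$ [7,8], and not convex for $\tanh^2h>1/3$ [9, Sec. 6]. To our knowledge the range in between was open.

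Here we prove convexity on the whole of that range. We also show that beyond it the conclusions of [1] fail, and not only their proofs: two radii coexist and the pressure has a kink. The Sherrington–Kirkpatrick model has no such transition, its pressure being differentiable in $\beta$ in every field [10].

***The result.*** A *path* is a bounded, right-continuous, nondecreasing map $\pi:[0,1)\to[0,\infty)$. Our paths are variances, twice those of [1,4]. For $v\ge\sup\pi$ set $m(t)=|\{\pi\le t\}|$ and solve the Parisi equation

$$
\Phi_t+\tfrac12\big(\Phi_{xx}+m\,\Phi_x^2\big)=0,\qquad \Phi(v,x)=\log\cosh x .\tag{2}
$$

The Ising initial condition $\psi_h(\pi)=v/2-\Phi(0,h)$ does not depend on $v$. For a path $y$ with $\sup y<1$, the convex conjugate of the spherical initial condition is

$$
\mathcal E(y)=\frac12\int_0^1\Big(\frac1{1-\int_0^1\max(y,r)}-\frac1{1-r}\Big)dr\ \ge0 .
$$

We use the following result [4, Thm. 1.3, Eq. (1.15)]:

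$$
P=\frac\alpha2\log\frac{eT}{\alpha}+\max_{v>0}\Big\{\Xi(v)-\frac{Tv}2\Big\},\qquad \Xi(v)=\Theta(v)+\frac\alpha2\log v,\tag{3}
$$

$$
\Theta(v)=\min_y\Big\{\frac v2-\psi_h(vy)+\alpha\mathcal E(y)\Big\},\tag{4}
$$

and the minimizer satisfies $\sup y\le v/(\alpha+v)$. Here $v=\alpha\beta u$, where $u$ is the squared radius of [1]. We call a maximizer of (3) an *optimal radius*.

The Hopf principle of [1], with the field inserted, is (3) with $\Theta$ replaced by

$$
\Theta^{\rm H}(v)=\inf_{q,y}\Big\{\frac v2\Big(1-\int qy\Big)+\psi_h^*(q)+\alpha\mathcal E(y)\Big\},\qquad \psi_h^*(q)=\sup_\pi\Big\{\frac12\int q\pi-\psi_h(\pi)\Big\},\tag{5}
$$

where $q$ ranges over paths bounded by $1$. With $Z$ standard Gaussian, the AGS equations are

$$
q=\mathbb E\tanh^2(h+\beta\sqrt{\alpha r}\,Z),\qquad r=\frac q{(1-\beta+\beta q)^2},\qquad q>0,\quad 1-\beta+\beta q>0.\tag{6}
$$

**Theorem 1.** *For $h\ge0$ the following are equivalent:*

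1. *$\tanh^2h\le1/3$;*
2. *$\psi_h$ is convex;*
3. *the Hopf principle gives $P$ for all $\alpha,\beta>0$;*
4. *the optimal radius is unique for all $\alpha,\beta>0$;*
5. *the equations (6) have at most one solution for all $\alpha,\beta>0$.*

*If $\tanh^2h>1/3$, then for every sufficiently small $\alpha>0$ there is a temperature at which at least two radii are optimal and $\partial_\beta P$ jumps.*

The load is limited too. Set $\alpha_*=8/(\pi e^3)\simeq0.127$.

**Theorem 2.** *(a) If $\alpha\le1/50$, then for every sufficiently large $h$ there is a temperature with at least two optimal radii.*

*(b) For every $h$, the optimal radius is unique if $\alpha\ge3$, or if $T<1$ and*

$$
\sqrt{\alpha(1-T)}\ \ge\ \sqrt{\alpha_*}+5T .\tag{7}
$$

For an integrable random field $H$, let $\psi_H$ be the average of $\psi_h$ over the law of $H$.

**Theorem 3.** *The following are equivalent:*

1. *$w\mapsto\mathbb E|H+\sqrt w\,Z|$ is concave on $(0,\infty)$;*
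2. *$\psi_{\lambda H}$ is convex for every $\lambda>0$;*
3. *with $\psi_{\lambda H}$ in (4), read as an infimum, the maximizer of (3) is unique for all $\alpha,\beta,\lambda>0$.*

When $H$ is a finite linear combination of independent signs, (3) is the limit pressure in the i.i.d. field $\lambda H$ [4, Thm. 1.3]. For other laws, Theorem 3 is a statement about the variational formula.

***The mechanism.*** Take a step path with values $0<t_0<\dots<t_k<v$ on cells of lengths $\delta_0,\dots,\delta_k$. Write

$$
B=\Phi_x,\qquad C=\Phi_{xx},\qquad \mathcal L=-\partial_t-\tfrac12\partial_x^2-mB\,\partial_x ,
$$

and let $G_j$ solve $\mathcal LG_j=0$ for $t<t_j$, with $G_j(t_j,\cdot)=B(t_j,\cdot)^2$. Then $\partial_{t_j}\psi_h=\frac12\delta_jG_j(0,h)$, and the Hessian has the form

$$
\sum_{i,j}\kappa_i\kappa_j\,\partial_{t_i}\partial_{t_j}\psi_h=\sum_{i<j}\big|\partial_{t_i}\partial_{t_j}\psi_h\big|(\kappa_i-\kappa_j)^2+\frac14\sum_j\delta_j\kappa_j^2\,\partial_x^2G_j(0,h).\tag{8}
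$$

This is the diagonal-dominance argument of [7], which builds on [11]; we rederive it for all $h$ in Appendix A. The last sum is nonnegative at $h=0$ because $G_j$ has its minimum there. In a field we need two further facts, valid for any number of steps.

**Proposition 4.** *The ratio $\partial_xG_j(0,x)/(\tanh x\operatorname{sech}^2x)$ is nonnegative and nondecreasing on $x>0$.*

The function $\tanh x\operatorname{sech}^2x$ increases exactly while $\tanh^2x\le1/3$, so $\partial_x^2G_j(0,x)\ge0$ in that range. By (8) and the density of step paths, $1\Rightarrow2$ in Theorem 1.

Call $f$ a *Gaussian mixture* if $f(x)=\int e^{-cx^2}\mu(dc)$ for a finite positive measure $\mu$ on $[0,\infty)$.

**Proposition 5.** *For every path, $C(0,\cdot)$ is a Gaussian mixture. For every step path, so is $1-G_j(0,\cdot)$.*

Replica symmetry breaking therefore acts on the single-spin susceptibility by randomizing the variance of a Gaussian. The proposition strengthens the concavity of $\Phi$ in $x^2$ proved in [4]. It gives Theorem 3 (Appendix B). Combined with a rescaling of the optimal path, it gives the constant $\alpha_*$ in Theorem 2 (Appendix C).

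***The radius as an order parameter.*** Let $\ell(v)=\mathbb E\log\cosh(h+\sqrt v\,Z)$. Then

$$
\ell(v)\le\Theta(v)\le\ell(v)+\sqrt{\alpha v}.\tag{9}
$$

The lower bound follows from $m\ge0$ and $\mathcal E\ge0$. For the upper bound, the constant path $vy=s=v-d$ has value $\ell(s)+\frac d2+\frac\alpha2(\frac sd+\log\frac dv)$; take $d=\min(v,\sqrt{\alpha v})$. Hence the continuous function $\Xi$ tends to $-\infty$ at $0$, tends to $+\infty$ at infinity, and is $o(v)$ there.

The maximum in (3) is convex in $T$. Its one-sided derivatives are $-v_+/2$ and $-v_-/2$, where $v_\pm$ are the extreme optimal radii. So $\partial_\beta P$ exists exactly when the radius is unique.

If the radius is unique at every $T$, it is continuous in $T$ and runs through all of $(0,\infty)$. Then $\Xi$ has a supporting line at every point and is concave. In other words,

$$
\text{if }\Xi\text{ is not concave, at least two radii are optimal at some }T.\tag{10}
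$$

Now $\ell''(0)=\frac12\operatorname{sech}^2h\,(3\tanh^2h-1)$. If $\tanh^2h>1/3$, then $\ell$ strictly violates concavity at some three positive points. By (9), so does $\Xi$ for all small $\alpha$. This proves $4\Rightarrow1$ and the last assertion of Theorem 1. The same fourth derivative of $\log\cosh$ locates the tricritical point of the Curie–Weiss model in a bimodal random field [12].

For $2\Rightarrow3$, let $\pi$ be a step path as above, and let $q=G_j(0,h)$ on its $j$-th cell. This $q$ is nondecreasing and bounded by $1$, because $B$ is a bounded martingale along the diffusion associated with $\mathcal L$. By convexity $q/2$ is a subgradient of $\psi_h$ at $\pi$, so

$$
\psi_h(\pi)=\sup_q\Big\{\frac12\int q\pi-\psi_h^*(q)\Big\}.
$$

Both sides are Lipschitz in $L^1$, so the identity holds for all paths. Thus $\Theta^{\rm H}=\Theta$.

For $3\Rightarrow4$, note that $\Theta^{\rm H}\ge\Theta$ is an infimum of affine functions. Then $\Theta^{\rm H}+\frac\alpha2\log v$ is strictly concave and its Legendre transform is differentiable. So $P$ is differentiable in $T$, and the radius is unique.

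***The AGS equations.*** Put $s=\alpha\beta^2r$ and $g(s)=\mathbb E\tanh^2(h+\sqrt s\,Z)$. The equations (6) become

$$
T=1-g(s)+\sqrt{\alpha g(s)/s},\qquad s>0.\tag{11}
$$

The ratio $g(s)/s$ is strictly decreasing, by the Latała–Guerra lemma [13]. If $\psi_h$ is convex, then $g$, which is twice its derivative along constant paths, is nondecreasing. The right side of (11) is then strictly decreasing, which gives $2\Rightarrow5$.

If $\tanh^2h>1/3$, then $g'(0)<0$. For small $\alpha$ the right side of (11) is then not monotone, and it takes some positive value more than once. This gives $5\Rightarrow1$ and completes the proof of Theorem 1.

The constant $\alpha_*$ has a meaning here. Let $\phi$ be the standard Gaussian density. As $T\to0$ with $hT$ and $\eta=h/\sqrt s$ fixed, (11) becomes $hT=\eta(\sqrt\alpha+2\phi(\eta))$. The right side is monotone in $\eta$ exactly when

$$
\sqrt\alpha\ \ge\ \max_\eta 2(\eta^2-1)\phi(\eta)=\sqrt{\alpha_*}.
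$$

So $\alpha_*$ is the load at which multiple zero-temperature AGS solutions disappear. By (7), replica symmetry breaking cannot carry the low-temperature transition past this load.

***Discussion.*** The Hopf principle and the uniqueness statements of [1] extend to $\tanh^2h\le1/3$ and no further. Beyond that field the radius distinguishes two phases.

For random fields the outcome depends on the shape of the law. Condition 1 of Theorem 3 holds for symmetric unimodal laws and for laws with a nonnegative characteristic function. It fails if $|H|$ is bounded away from zero. For instance, a field proportional to a sum of $k$ independent signs produces the transition, at some amplitude, load and temperature, if and only if $k$ is odd.

We have not found the largest load at which the transition occurs. It lies between $1/50$ and $3$, and we do not claim that $\alpha_*$ is sharp beyond the replica-symmetric equations. The largest transition temperature is also open, as is a criterion for random fields of fixed amplitude.

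## Appendix A: Convexity up to the threshold

We use standard properties of (2) [14]. One has $|B|<1$ and $0<C\le1$. All spatial derivatives of $B$, and hence of $G_j$, are bounded in terms of $v$ alone. Moreover $\Phi$ is $\frac12$-Lipschitz in $m\in L^1$, and its spatial derivatives are continuous in $m$.

Differentiating (2) gives

$$
\mathcal LB=0,\qquad \mathcal LC=mC^2,\qquad \mathcal LC_x=3mCC_x ,\tag{A1}
$$

and for general $f,g$,

$$
\mathcal L(fg)=f\mathcal Lg+g\mathcal Lf-f_xg_x,\qquad \mathcal Lf_x=(\mathcal Lf)_x+mCf_x .
$$

We use the maximum principle on $x\ge0$ in the following form. Let $f$ be bounded, zero at $x=0$, and nonnegative at the final time. Suppose that $\mathcal Lf\ge bf_x+cf$ for $x>0$, with $xb\le K(1+x^2)$ and $c\le K$. Then $f\ge0$. To see this, add $\varepsilon e^{K'(v-t)}(1+x^2)$ with $K'$ large, and exclude a first zero on each interval where $m$ is constant.

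Both $W=C$ and $W=\partial_xG_j$ solve $\mathcal LW=mCW$. In particular $\partial_xG_j$ has the sign of $x$. Compare this equation and its derivatives with multiples of $e^{\pm K(v-t)}\operatorname{sech}^2x$. This shows that $C$ is bounded below by a positive multiple of $\operatorname{sech}^2x$, and that all spatial derivatives of $B$ and $G_j$ of positive order are $O(\operatorname{sech}^2x)$. Since $B$ is odd with a simple zero at the origin, the quotients

$$
V=\frac{C_x}B,\qquad R_j=\frac{\partial_xG_j}{BC},\qquad z=-\frac{C_x}{2C}
$$

are smooth and bounded, with bounded spatial derivatives. The first two are even and the third is odd.

*(a) The Hessian.* Increasing $t_i$ lowers $m$ by $\delta_i$ on a short interval. Therefore $\partial_{t_i}\Phi=-\frac12\delta_iG_i$ for $t<t_i$, while $\Phi$ is unchanged for $t>t_i$. This gives the gradient of $\psi_h$.

For $i<j$, differentiate the equation of $G_j$ with respect to $t_i$. The function $f=\partial_{t_i}G_j$ satisfies

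$$
f(t_i-,\cdot)=-\delta_iB\,\partial_xG_j\le0,\qquad \mathcal Lf=-\tfrac12\delta_i\,m\,\partial_xG_i\,\partial_xG_j\le0\quad(t<t_i).
$$

Hence $f\le0$, and all off-diagonal entries of the Hessian are nonpositive.

Since $m=0$ on $[0,t_0)$, translating all the $t_i$ together applies the heat semigroup to $G_j(0,\cdot)$. The $j$-th row sum of the Hessian is therefore $\frac14\delta_j\partial_x^2G_j(0,h)$. These two facts give (8).

*(b) $V$ is nondecreasing on $x>0$.* By (A1), $\mathcal LV=(C/B)V_x+3mCV$. Differentiating, and using $C_xV=BV^2$,

$$
\mathcal LV_x=\frac CBV_{xx}+\Big(V-\frac{C^2}{B^2}+4mC\Big)V_x+3mBV^2 .
$$

The last term is nonnegative. At the final time $V=-2\operatorname{sech}^2x$ is increasing on $x>0$. The maximum principle gives $V_x\ge0$. This use of the maximum principle on a derivative quotient goes back to [15].

*(c) $R_j$ is nondecreasing on $x>0$.* We have $\mathcal L(BC)=(mC-V)BC$. So $R=R_j\ge0$ solves

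$$
\mathcal LR=bR_x+VR,\qquad b=\frac CB+\frac{C_x}C,\qquad R(t_j,\cdot)=2 .
$$

It follows that

$$
\mathcal LR_x=bR_{xx}+(b_x+V+mC)R_x+V_xR .
$$

Here $b_x=V-C^2/B^2-2z_x$ is bounded above, and $V_xR\ge0$ by (b). Hence $R_x\ge0$.

*(d) $z\le\tanh x$ on $x>0$.* Where $m$ is constant, $\mathcal L(C+mB^2)=0$. The function $C+mB^2$ equals $1$ for $t>t_k$, and it drops by $\delta_jB^2$ when $t$ decreases through $t_j$. Thus

$$
C+mB^2=1-\sum_{j:\,t_j>t}\delta_jG_j\ \ge\ m .\tag{A2}
$$

Differentiating in $x$ and dividing by $-2C$,

$$
\gamma:=z-mB=\frac12\sum_{j:\,t_j>t}\delta_jR_jB .
$$

By (c), $\gamma$ is nonnegative and nondecreasing on $x>0$, and hence so is $z$. The variable $z$ and this monotonicity are due to Lopatto [16, Prop. 3.1].

By (A1), $\mathcal Lz=2mCz-2zz_x$. Substituting $mB=z-\gamma$ and $mC=z_x-\gamma_x$,

$$
-z_t-\tfrac12z_{xx}=zz_x-\gamma z_x-2z\gamma_x\le zz_x .
$$

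The function $\tanh x$ satisfies this relation with equality. Hence $f=\tanh x-z$ obeys $\mathcal Lf\ge\gamma f_x+\operatorname{sech}^2x\,f$. It vanishes at $x=0$ and at the final time, so $f\ge0$.

*(e) Proof of Proposition 4.* By (d), $C/\operatorname{sech}^2x$ is nondecreasing on $x>0$. So is $B/\tanh x$, which is the ratio of the integrals of $C$ and $\operatorname{sech}^2$ over $[0,x]$. Therefore

$$
\frac{\partial_xG_j}{\tanh x\operatorname{sech}^2x}=R_j\cdot\frac B{\tanh x}\cdot\frac C{\operatorname{sech}^2x}
$$

is a product of nonnegative nondecreasing functions. ∎

## Appendix B: Gaussian mixtures and random fields

By Bernstein's theorem, an even continuous function is a Gaussian mixture exactly when it is completely monotone in $x^2$. Gaussian mixtures are stable under sums, products, pointwise limits that are continuous, and the heat semigroup $P_\varepsilon$. A completely monotone function of a nonnegative function with completely monotone derivative is completely monotone [17].

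*(a) A class closed under composition.* Let $\mathcal C$ be the cone of smooth odd functions whose derivative is a Gaussian mixture. For $g\in\mathcal C$,

$$
\frac{d(g^2)}{d(x^2)}=g'(x)\,\frac{g(x)}x=g'(x)\int_0^1g'(rx)\,dr\tag{B1}
$$

is a Gaussian mixture. So $f\circ g$ is a Gaussian mixture whenever $f$ is one. By the chain rule, $\mathcal C$ is closed under composition.

The cone $\mathcal C$ is also preserved by $P_\varepsilon$, and it contains the identity. It contains $\tanh$, because

$$
\operatorname{sech}^2x=\prod_{n\ge1}\Big(1+\frac{4x^2}{(2n-1)^2\pi^2}\Big)^{-2}.
$$

*(b) Proof of Proposition 5.* On an interval where $m$ is constant, suppose that $B\in\mathcal C$ at the right endpoint. Starting there, iterate backward in time with step $\varepsilon$:

$$
B_{n+1}=P_\varepsilon\big[B_n\circ(\mathrm{id}+m\varepsilon B_n)\big].
$$

By (a), every $B_n$ lies in $\mathcal C$. The exact solution satisfies this recursion up to $O(\varepsilon^2)$, and it is $1$-Lipschitz in $x$. The uniform error therefore obeys $e_{n+1}\le(1+\varepsilon)e_n+O(\varepsilon^2)$, and the scheme converges uniformly.

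Each $B_n$ is concave on $x>0$, so the derivatives converge there too, and $B\in\mathcal C$ throughout the interval. Induction over the intervals proves the claim for step paths. Approximation extends it to all paths.

By (B1), the nonnegative function $1-B(t_j,\cdot)^2$ is a Gaussian mixture. The scheme $f\mapsto P_\varepsilon[f\circ(\mathrm{id}+m\varepsilon B)]$ preserves Gaussian mixtures. It is a contraction in the uniform norm, and it is consistent with $\mathcal Lf=0$ up to $O(\varepsilon^2)$. So it converges to $1-G_j$, which is therefore a Gaussian mixture. ∎

*(c) Proof of Theorem 3.* Let $\phi_w$ be the centered Gaussian density of variance $w$. Since $\partial_w\mathbb E|H+\sqrt wZ|=\mathbb E\phi_w(H)$, condition 1 says that $w\mapsto\mathbb E\phi_w(H)$ is nonincreasing. This property is unchanged when $H$ is rescaled.

Assume it. By Proposition 5, $\varepsilon\mapsto\mathbb E\,P_\varepsilon(1-G_j)(0,\lambda H)$ is nonincreasing. Differentiating at $\varepsilon=0$ gives $\mathbb E\,\partial_x^2G_j(0,\lambda H)\ge0$. Averaging (8) over the field proves $1\Rightarrow2$.

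Under condition 2, $\Theta$ is an infimum of concave functions of $v$. Then $\Xi$ is strictly concave, which gives $2\Rightarrow3$.

Finally, (9) and (10) hold for random fields with the same proofs, and

$$
\lambda^{-1}\mathbb E\log\cosh\big(\lambda(H+\sqrt wZ)\big)\longrightarrow\mathbb E|H+\sqrt wZ|\qquad(\lambda\to\infty).
$$

If condition 1 fails, then $\ell$ is not concave for some large $\lambda$. For that $\lambda$, $\Xi$ is not concave at small $\alpha$, and condition 3 fails. ∎

For the examples in the Discussion, write $\mathbb E\phi_w(H)$ as a Fourier integral, or write a symmetric unimodal law as a mixture of centered uniform laws. If $|H|$ is bounded away from zero, then $\mathbb E\phi_w(H)\to0$ as $w\to0$, so it cannot be nonincreasing.

## Appendix C: The range of loads

Let $y$ be the minimizer in (4), and let $m$ be the coefficient of the path $vy$. Set

$$
s=v\sup y,\qquad d=v-s,\qquad D(t)=\int_t^vm,\qquad D_0=D(0),\qquad J=\int_0^s\frac{dt}{D(t)}.
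$$

Then

$$
2\mathcal E(y)=J+\log\frac dv,\qquad J\ge\frac s{D_0},\qquad D_0\ge d\ge\frac{\alpha v}{\alpha+v}.\tag{C1}
$$

*(a) Proof of Theorem 2(a).* Insert $\Phi_x^2\ge2b\Phi_x-b^2$ in (2). By comparison, for every real $b$,

$$
\Phi(0,h)\ge\mathbb E\log\cosh(h+bD_0+\sqrt vZ)-\tfrac12b^2D_0 .
$$

Choosing $b=\sqrt{\alpha v}/D_0$ and using (C1),

$$
\Theta(v)\ge\mathbb E\log\cosh(h+\sqrt{\alpha v}+\sqrt vZ)-\frac\alpha2\Big[1+\log\Big(1+\frac v\alpha\Big)\Big].
$$

Write $a=\sqrt\alpha$ and $\Lambda(x)=\mathbb E(Z-x)_+$. This bound and (9) give, for fixed $r>0$ and $h\to\infty$,

$$
1+ar+2r\Lambda(r^{-1}+a)-o(1)\ \le\ \frac{\Xi(h^2r^2)}h\ \le\ 1+ar+2r\Lambda(r^{-1})+o(1).
$$

Since $\frac14=\frac45\cdot\frac1{16}+\frac15\cdot1$, we use the lower bound at $r=\frac14$ and $r=1$, and the upper bound at $r=\frac12$. Concavity of $\Xi$ fails for large $h$ as soon as

$$
0.4\,\Lambda(1+a)>0.1\,a+\Lambda(2).
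$$

We have $\Lambda(1.15)>0.062$ and $\Lambda(2)<0.0085$, so this holds for $a\le0.15$. Now apply (10). ∎

*(b) Rescaling the optimal path.* By (8) and the bounds on $\partial_x^2G_j$, the functions minimized in (4) are locally semiconcave in $v$, uniformly in $y$. So $\Xi$ is locally semiconcave. It has a second-order expansion at almost every point, and the singular part of $\Xi''$ is nonpositive. Fix such a point $v$, set $\theta=2\Xi'(v)$, and suppose that

$$
\theta>0,\qquad \Xi''(v)\ge0 .\tag{C2}
$$

Let $L(x)=\log(2\cosh x)$. Let $\Phi^\eta$ solve the equation in (2) on $[0,s]$, with final condition $\eta L(x/\eta)$. It is smooth in $(x,\eta)$, with derivative bounds near $\eta=1$ that are uniform in $m$. A subscript $\eta$ denotes a derivative at $\eta=1$.

For $\lambda\ge1$, take the coefficient $m(t/\lambda^2)/\lambda$ on $[0,\lambda^2s)$, followed by the value $1$ on an interval of length $\lambda d$. This is admissible at $v(\lambda)=\lambda^2s+\lambda d$. Parabolic scaling and (C1) give $\Xi(v(\lambda))\le\mathcal K(\lambda)$, with equality at $\lambda=1$, where

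$$
\mathcal K(\lambda)=\lambda\Phi^{1/\lambda}(0,h/\lambda)+\frac{\lambda d}2+\frac\alpha2\big[\lambda J+\log(\lambda d)\big]-\log2 .
$$

For $\lambda<1$, truncate the coefficient at $1$. Since $m<1$ on $[0,s)$, this changes it by $o(1-\lambda)$ in $L^1$. So $\Xi(v(\lambda))\le\mathcal K(\lambda)+o(1-\lambda)$, and the two sides are tangent at $\lambda=1$.

Set

$$
F=\Phi^1-\frac12\int_t^sm,\qquad A=F-xB-\Phi_\eta .
$$

Comparing first derivatives at $\lambda=1$, and then second derivatives from the right using (C2), we obtain

$$
s\theta=A+\tfrac12(D_0-d\theta)+\tfrac\alpha2J+\tfrac\alpha2,\tag{C3}
$$

$$
s\theta+\tfrac\alpha2\le h^2C+2h\Phi_{x\eta}+\Phi_{\eta\eta},\tag{C4}
$$

with all functions evaluated at $(0,h)$.

*(c) Estimates.* It suffices to prove the following bounds for step coefficients and pass to the limit.

The function $\Phi_\eta$ solves $\mathcal L\Phi_\eta=0$ with final value $L-x\tanh x$. This value is even, decreases in $|x|$, and lies in $[0,\log2]$. Hence $0\le\Phi_\eta\le\log2$ and $h\Phi_{x\eta}\le0$.

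Next, $\mathcal L\Phi_{\eta\eta}=m\Phi_{x\eta}^2$, with final value $x^2\operatorname{sech}^2x\le\frac12$. So $\Phi_{\eta\eta}+(\Phi_\eta-\frac12\log2)^2$ is a subsolution, and

$$
\Phi_{\eta\eta}\le\tfrac12+\tfrac14\log^22<0.63 .
$$

The function $A$ vanishes at $t=s$, and $\mathcal LA=C-\frac m2(1-B^2)\ge0$ by (A2). Hence $A\ge0$.

Comparison also gives $|x|\le F(0,x)\le\mathbb EL(x+\sqrt sZ)$, so $F(0,x)-|x|\to0$ at infinity. By Proposition 5 there is then a probability measure $\rho$ such that

$$
F(0,x)=\int\mathbb E|x+\sqrt wZ|\,\rho(dw),\qquad \int\sqrt w\,d\rho=\sqrt{\pi/2}\,F(0,0)\le\sqrt s+0.87 .
$$

For $f(x)=\mathbb E|x+\sqrt wZ|$ and $e=x/\sqrt w$, direct computation gives

$$
x^2f''=2\sqrt w\,e^2\phi(e),\qquad x^2f''+xf'-f=2\sqrt w\,(e^2-1)\phi(e).
$$

Maximizing over $e$ and integrating against $\rho$,

$$
h^2C\le0.59(\sqrt s+0.87),\qquad h^2C+hB-F\le\sqrt{\alpha_*}\,(\sqrt s+0.87).\tag{C5}
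$$

Thus (C4) becomes

$$
s\theta+\tfrac\alpha2\le h^2C+0.63.\tag{C6}
$$

If $\theta<1$, set $a=\sqrt{\alpha(1-\theta)}$. Then (C1), (C3) and the arithmetic–geometric mean inequality give

$$
s\theta\ge A+\tfrac\alpha2+a\sqrt s .\tag{C7}
$$

*(d) Proof of Theorem 2(b).* Suppose first that $\alpha\ge3$. By (C5) and (C6), $s\theta\le0.59\sqrt s-0.35$, which forces $\theta<1/4$. Then (C7) gives $s\theta\ge1.5\sqrt s$, a contradiction. So (C2) is impossible.

Now suppose that $\theta<1$ and $a>\sqrt{\alpha_*}$. Combining (C5), (C6) and (C7) with $\Phi_\eta\le\log2$,

$$
a\sqrt s\le h^2C+hB-F+\log2+0.63\le\sqrt{\alpha_*s}+1.65 .
$$

Also (C7) gives $s>0$ and $\sqrt s\ge a/\theta$. Hence $a(a-\sqrt{\alpha_*})\le1.65\,\theta$. Under (7) this inequality fails for all $\theta$ in a neighborhood of $T$, because $5\sqrt{\alpha_*}>1.78$.

In both cases, $\Xi''<0$ at almost every point where $2\Xi'$ is close to $T$. Suppose that two radii were optimal. Then $\Xi(v)-Tv/2$ would have a local minimum at some point $v_0$ strictly between them. A semiconcave function is differentiable at a local minimum, and its one-sided derivatives are continuous there. So $2\Xi'$ is close to $T$ near $v_0$, and $\Xi$ is strictly concave near $v_0$. This contradicts the minimality of $v_0$. ∎
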